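# One Hip Motor Controls a Stiff-Legged Planar Monoped Above Explicit Friction or Offset Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a planar monoped with a pitching body, one hip motor and a massless, passive, damped leg. We prove that it can be steered exactly between any two airborne states, in position, pitch and all three velocities, provided their energies are below a fixed fraction of the spring's capacity. The proof uses the full Lagrangian dynamics and respects a friction cone and a limit on the leg angle. Apart from a ground clearance condition, it requires one of two explicit inequalities: either friction times leg range, or the offset of the mass center from the hip, must exceed a threshold set by the damping ratio. Each threshold is sharp when the other resource is small. Below it, no controller confined to low energies relative to the spring can turn a high vertical hop into a higher one. The energy fraction is independent of stiffness but is not computed, so the theorem has content only for sufficiently stiff legs.

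## 1 Introduction

A leg with a single motor is light and simple, but it is unclear how much mobility it gives up. A hip motor pushes only across the leg, while the damper removes energy along it. The same motor must also manage the body's pitch, over which it has no authority in flight.

Rozen-Levy, McMahon and Koditschek (2026) raise the possibility that such a machine nonetheless has full dynamic mobility in the sagittal plane. They support it with a forward hopping gait on the Penn Jerboa, powered by the torque that holds up a leaning body. Their stability theorem is local, and it rests on a series of approximations and a conjecture. Their gait cannot hop in place.

This paper treats mobility as a question of reachability and answers it for stiff legs. Let $\zeta$ be the leg's damping ratio and $e(\zeta)$ the coefficient of restitution of the corresponding spring and damper. Put

$$
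\Gamma(\zeta)=\frac{1-\sqrt{e(\zeta)}}{1+\sqrt{e(\zeta)}} .
$$

Let $\mu$ be the friction coefficient and $\alpha$ the largest permitted angle of the loaded leg from vertical. Let $m$, $I$ and $d$ be the body's mass, inertia and hip offset. We show that one motor controls all six states if

$$
\text{(F)}\quad \sqrt{\mu\tan\alpha}>\Gamma(\zeta)
\qquad\text{or}\qquad
\text{(O)}\quad d\sqrt{m/I}>\Gamma\!\left(\zeta\sqrt{1+md^2/I}\right).
$$

The statement assumes the clearance condition $2d<r_0\cos\alpha$. It covers airborne states with energy at most a constant times $kr_0^2$, where $k$ and $r_0$ are the leg's stiffness and rest length.

### 1.1 Background Literature

The hoppers of Raibert (1986) use leg thrust for height and hip torque for pitch. Sato and Buehler (2004) built a hopper with one actuator. Cherouvim and Papadopoulos (2005, 2009) designed hip-only controllers for hopping with a pitching body, and Ankaralı and Saranlı (2010) regulated a hip-driven point mass through an approximate return map. These works, like Rozen-Levy et al. (2026), concern the regulation of gaits.

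For the exact dynamics with a trunk, Poulakakis and Grizzle (2009) prove local stability using both a hip torque and a leg force. Maus et al. (2010) use the hip to aim the ground force at a point on the body. Sever, Karagöz and Ankaralı (2026) aim it at the mass center, which decouples pitch exactly. Their stride regulator also uses an input along the leg, and their basins are computed numerically. We borrow the idea of using the hip to aim the ground force. We know of no earlier global reachability theorem for the hip-only model.

Treating stance as a collision is an established idealization (Brown and Zeglin, 1998; Ruina et al., 2005), and the function $e(\zeta)$ is known (Schwager and Pöschel, 2007). Controllability through impacts has been studied in juggling (Lynch and Black, 2001; Spong, 2001; Brogliato et al., 2006), where an actuated striker moves along the contact normal. Here the ground is fixed and the leg is passive. Our use of long flights to amplify small corrections is in the spirit of Shinbrot et al. (1990).

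### 1.2 Contributions

**Exact controllability.** Under (F) or (O), any two airborne states in the stated energy range are joined in finitely many hops (Theorem 1). The mass center may lie at the hip under (F). Under (O), any positive friction and leg range suffice.

**Stabilization.** Every such state lies on a periodic motion of any prescribed net displacement, including zero. Feedback brings the whole range onto that motion in finite time (Corollary 1).

**Sharpness.** Neither threshold can be lowered (Theorem 2). When $\mu\tan\alpha<1$, the energy range is optimal up to its constant (Proposition 4).

### 1.3 Paper Overview

Section 2 presents the model and proves controllability. Section 3 proves the converse statements, and Section 4 discusses their scope. Two appendices contain supporting calculations.

## 2 Model and Formal Analysis

### 2.1 Dynamics and Admissible Motions

Choose units in which $m$, $r_0$ and gravity equal 1. The state consists of the mass center $(x,z)$, the pitch $\phi\in\mathbb S^1$, and the velocity $V=(u,v,\omega)=(\dot x,\dot z,\dot\phi)$.

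The vector from the hip to the mass center is $c=d(\cos\phi,\sin\phi)$, so the hip has height $h=z-d\sin\phi$. In stance, the vector from the toe to the hip is $rn$, where $n=(-\sin\beta,\cos\beta)$. Write $q=rn+c$ and $\sigma=c\times n$. Then

$$
\dot r=n\cdot(u,v)-\sigma\omega .
$$

With hip torque $\tau$, the leg force, ground force and stance dynamics are

$$
\begin{gathered}
F_s=k(1-r)-2\zeta\sqrt k\,\dot r,\qquad F=F_s\,n+\frac{\tau}{r}\,n^\perp,\\
(\dot u,\dot v)=F-(0,1),\qquad I\dot\omega=-q\times F .
\end{gathered}\tag{1}
$$

Here $n^\perp$ is $n$ rotated counterclockwise by a right angle. In flight $F=0$. Up to sign conventions, this is the Lagrangian model of Rozen-Levy et al. (2026) before their approximations.

Fix $I,\zeta,\mu>0$, $0<\alpha<\pi/2$ and $0\le 2d<\cos\alpha$. An **admissible motion** consists of finitely many flights and stances obeying Table 1.

*Table 1. Modeling assumptions.*

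| # | Assumption | Meaning |
|---|---|---|
| 1 | In flight the leg resumes its rest length and can be swung freely. | The leg is massless and the hip rotates without stops. |
| 2 | Stance begins with $r=1$, $\dot r<0$ and ends at the first zero of $F_s$. | The leg never pulls. |
| 3 | In stance $\tau$ is piecewise continuous, $\lvert F_x\rvert\le\mu F_z$ and $\lvert\beta\rvert\le\alpha$. | The toe does not slip and the leg stays in range. |
| 4 | $z>d$ at all times. | The hip and mass center stay above ground. |

A state is **airborne** if $z\ge1+d$. The energy is $E=z+\tfrac12(u^2+v^2+I\omega^2)$, plus $\tfrac12k(1-r)^2$ in stance. Let $Z(w)$ be the state at rest with $x=0$, $\phi=\pi/2$ and $z=1+d+w^2/2$. The model is invariant under horizontal translation and mirror reflection, and the reflection fixes $Z(w)$.

### 2.2 The Stance Map

In each stance we choose a **slope** $t$, put $f=(-t,1)$, and apply

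$$
\tau=rF_s\,\frac{n\times f}{n\cdot f},\qquad\text{so that}\qquad F=\frac{F_s}{n\cdot f}\,f .\tag{2}
$$

At touchdown $\cos\beta=h$, so $\beta$ is determined by the state and a choice of sign, called the **side**. Define

$$
A=1+\frac{\sigma\,(q\times f)}{I\,(n\cdot f)} .
$$

A touchdown is **proper** if $0<|\beta|<\alpha$, $|t|<\mu$, $\dot r<0$, $n\cdot f>0$ and $A>0$. Its **impact** is the map that fixes the configuration and sets

$$
V^+=V+J\left(-t,\;1,\;-\frac{q\times f}{I}\right),\qquad
J=\frac{1+e(\zeta\sqrt A)}{A\,(n\cdot f)}\,|\dot r| .\tag{3}
$$

Thus $\dot r^+=e(\zeta\sqrt A)\,|\dot r|$. Appendix A gives $e$ explicitly.

Given $\lambda\ge1$, call $V/\lambda$ the scaled velocity, and put $\epsilon=\lambda/\sqrt k$ and $g=\lambda^{-2}$. With time multiplied by $\lambda$, scaled flight is ballistic with gravity $g$.

**Lemma 1 (Smooth stiff limit).** *Near any proper touchdown and any $g\in[0,1]$, the scaled touchdown-to-liftoff map of (1)–(2) extends smoothly in the state, $t$, $g$ and $\epsilon$ to $\epsilon=0$, where it equals (3). For small $\epsilon$ it is a local diffeomorphism of the state, and the stance is admissible with energy $O(\lambda^2)$.*

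*Proof.* Write $r=1-\epsilon\xi$, use scaled velocities, and let a prime denote differentiation with respect to $\sqrt k$ times the original time. With $N=\xi-2\zeta\dot r$,

$$
\xi'=-\dot r,\qquad
V'=\frac{N}{n\cdot f}\left(-t,1,-\frac{q\times f}{I}\right)-\epsilon g\,(0,1,0).
$$

Both $\beta'$ and $\phi'$ are $\epsilon$ times smooth functions. The system is therefore smooth at $\epsilon=0$.

There the configuration is frozen and $\xi''=-A(\xi+2\zeta\xi')$, an oscillator with damping ratio $\zeta\sqrt A$. The force $N$ starts positive and its first zero is simple, so liftoff depends smoothly on all the data. Integration gives (3). At a fixed configuration, (3) is linear in $V$ with determinant $-e(\zeta\sqrt A)\ne0$. Finally, $z\ge\cos\alpha-d-O(\epsilon)>d$. ∎

Fix an energy cap $\eta>0$. A **plan** is a finite list of flight durations, sides and slopes that generates an admissible motion with $E<\eta k$. We require that $0<|\beta|<\alpha$ and $|t|<\mu$ in each stance, that liftoff is a simple zero of $F_s$, and that the stance map is a local diffeomorphism. A plan then also applies to nearby initial states and acts on them as a local diffeomorphism.

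A plan is **regular** if its durations and slopes can be varied smoothly so as to join all nearby pairs of endpoints. A concatenation of plans is regular if one of its pieces is.

An **impact plan** uses (3) in place of the stances. By Lemma 1, a fixed impact plan with $g=0$ or $g=1$ **persists**: it can be executed by the true dynamics, with a nearby outcome, for nearby initial states, nearby $g$ and small $\epsilon$.

We also work backward in time, by reversing velocities and using the local inverses in Lemma 1. The reversed impact is (3) with $e$ replaced by $1/e$. Reversing a plan of this reversed system gives a plan of the original one.

### 2.3 Controllability

**Theorem 1 (Controllability by one hip motor).** *Assume (F) or (O). For every $\eta>0$ there is $\eta_0>0$, depending only on $\eta,I,d,\zeta,\mu,\alpha$, with the following property. For every $k$, and any two airborne states $y,y'$ with energy at most $\eta_0k$, a regular plan leads from $y$ to $y'$ with $E<\eta k$ throughout.*

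We argue with sequences of stiffnesses $k_j\to\infty$. A **scale** is a sequence $\lambda_j\to\infty$ with $\lambda_j^2/k_j\to0$. Along a scale both $\epsilon$ and $g$ tend to zero, and motions of energy $O(\lambda_j^2)$ eventually obey the cap.

States $y_j$ **launch** at scale $\lambda_j$ if, for large $j$, plans at stiffness $k_j$ lead from $y_j$ to states whose heights, pitches and scaled velocities converge, and the limit admits a proper impact with $v^+>0$. They **land** at that scale if their velocity reversals launch in the reversed system.

The proof assembles two results established below.

- Proposition 1 says that airborne states of energy $o(k_j)$ launch and land at suitable scales, along a subsequence. When $d=0$ it needs a proviso: a fixed fraction of the energy must be nonrotational.
- Proposition 3 says that if $y_j$ launch and $y_j'$ land at the same scale, then for large $j$ a regular plan joins $y_j$ to a horizontal translate of $y_j'$.

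*Proof of Theorem 1.*

*Step 1: changing height.* Let $w_j$ be a scale, and let $w_j'/w_j$ converge to a positive number. Dropping from $Z(w_j)$ onto a leg with small $\beta\neq0$ and $t=0$ shows that $Z(w_j)$ launch at scale $w_j$. Likewise $Z(w_j')$ land at that scale, so Proposition 3 applies.

Arguing by contradiction, we obtain $W,\eta_1>0$ such that a regular plan joins $Z(w)$ to a translate of $Z(w')$ whenever $w,w'\in[W,\sqrt{\eta_1k}]$ and $\frac12\le w'/w\le2$. Concatenation removes the restriction on $w'/w$.

*Step 2: changing position.* For such $w$, consider the displacements of regular plans from $Z(w)$ to its own translates. They form a nonempty open set that is closed under addition. By reflection it is also closed under negation. It is an open subgroup of $\mathbb R$, hence all of $\mathbb R$.

*Step 3: arbitrary endpoints.* If the theorem fails, there are $k_j$ and airborne $y_j,y_j'$ of energy $o(k_j)$ that no regular plan joins. Since $E\ge1$, we have $k_j\to\infty$.

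Suppose first that $d>0$ or that both sequences satisfy the proviso. Along a subsequence, $y_j$ launch at a scale $\lambda_j$ and $y_j'$ land at a scale $\lambda_j'$. Proposition 3 joins $y_j$ to a translate of $Z(\lambda_j)$, and a translate of $Z(\lambda_j')$ to $y_j'$. Steps 1 and 2 join these translates, a contradiction.

It remains to remove the proviso when $d=0$. In this case pitch and spin do not affect the forces. Remove the spin from $y_j$. By the case just proved, applied with cap $\eta/3$, a plan joins the resulting state to $Z(\sqrt{E(y_j)})$ along a subsequence. Run the same plan from $y_j$. Its energy is at most $2\eta k_j/3+2E(y_j)<\eta k_j$, and its endpoints satisfy the proviso and have energy $o(k_j)$. Treat $y_j'$ in the same way, backward in time. This reduces to the previous case. ∎

**Corollary 1 (Deadbeat periodic motions).** *Under the hypotheses of Theorem 1, let $y^*$ be airborne with energy at most $\eta_0k$, and let $\ell\in\mathbb R$. There is a periodic motion through $y^*$ that advances by $\ell$ in each period. A feedback updated once per period makes it orbitally stable and brings every airborne state of energy at most $\eta_0k$ onto it in finitely many hops.*

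*Proof.* Take a regular plan from $y^*$ to its translate by $\ell$. Near $y^*$, use the associated smooth family of plans to reach that translate exactly. From any other state, use a plan given by Theorem 1. Repeat. ∎

### 2.4 Launching from an Arbitrary State

This subsection uses neither (F) nor (O). The robot can hold itself up indefinitely by small hops while friction accelerates it, and can then convert its speed into height. Every argument applies equally to the reversed system.

Choose $\cos\alpha<h_2<h_1<h_0<1$ and $0<t_0<\mu$, with $1-h_2$ and $t_0$ small. For $h\in[h_2,h_0]$ and $|t|\le t_0$, the quantity $n\cdot f$ is near 1 and $A$ is near $1+c_x^2/I$. Every such touchdown with $\dot r<0$ is therefore proper, and

$$
|\dot r|/C\le J\le C|\dot r|,\qquad |V^+-V|\le CJ,\qquad \dot r^+\ge|\dot r|/C .\tag{4}
$$

The constant $C$ stays bounded as $h_2\to1$.

Let $u_h$ be the hip's horizontal velocity. We always choose the side with $n_xu_h\le0$. If $\dot h\le0$, then

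$$
-\dot r=|n_x||u_h|+n_z|\dot h|\ \ge\ \min\!\left(\sqrt{1-h_0^2},\,h_2\right)|(u_h,\dot h)| .\tag{5}
$$

After the impact, $n_z\dot h^+=\dot r^+-n_xu_h^+\ge(1/C-C'|n_x|)\,|\dot r|$. We fix $h_2$ close enough to 1 that this gives $\dot h^+>0$.

**Lemma 2 (Propping).** *Let $g\in\{0,1\}$, $t=\pm t_0$ and $B\ge0$. From any state with $h>h_1$ and $v\le B$, some impact plan of slope $t$ maintains $h>h_1$ and does one of the following: it lasts one unit of time with $v\le B$, or it ends at the first impact that raises $v$ above $B$.*

*Proof.* Inspect the state at times $0,\Delta,\dots,1-\Delta$. Make an impact whenever $h<h_0$ and $\dot h<0$.

While $v\le B$, the total impulse is at most $B-v(0)+g$. By (4), $|\dot h|$ and $|\ddot h|$ are then bounded in flight by a constant $M$ independent of $\Delta$.

In an interval that starts with $h\ge h_0$, the hip falls by at most $M\Delta$. Every other interval starts with $\dot h\ge0$, so the hip falls by at most $M\Delta^2/2$. Inductively,

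$$
h\ge\min(h(0),h_0)-2M\Delta ,
$$

which exceeds $h_1$ for small $\Delta$. ∎

Put $U=|u|+d|\omega|$.

**Lemma 3 (Vaulting).** *There are $\delta,U_0>0$ with the following property. Suppose $h>h_1$, $z\le2$, $U\ge U_0$ and $|v|\le\delta U$. Then free flight under unit gravity, with $z>d$, leads to a touchdown with $h\in[h_2,h_1]$ and $|v|\le2\delta U$ whose impact with $t=0$ has $J\ge3\delta U$.*

*Proof.* Given $\delta$, take $U_0$ so large that $|v|\le2\delta U$ whenever $0\le z\le2$ on this flight. By (4) and (5), it suffices to reach $h\in[h_2,h_1]$ with $\dot h\le0$ and hip speed at least $U/C$, with $C$ independent of $\delta$. We then take $\delta$ small.

If $d|\omega|\le U/4$, then $|u_h|\ge U/2$ throughout. Stop when $h$ first equals $h_1$.

Otherwise, put $\kappa=\min(d,(h_1-h_2)/4)$. Wait until $z$ falls to $\frac12(h_1+h_2)-d+\kappa$, which is below its initial value. Then wait until $d\sin\phi=\kappa-d$ and $\omega\cos\phi>0$.

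The second wait lasts at most $2\pi/|\omega|<8\pi d/U$, so $z$ falls by at most $16\pi d\delta$. For small $\delta$ we therefore have $h\in[h_2,h_1]$, and

$$
\dot h=v-d\omega\cos\phi\le-\frac{\sqrt{\kappa(2d-\kappa)}}{4d}\,U .
$$

In both cases $z\ge h_2-d>d$ throughout. ∎

**Proposition 1 (Launch).** *Let $y_j$ be airborne with $E(y_j)=o(k_j)$. If $d=0$, assume that $z+\frac12(u^2+v^2)$ is at least a fixed positive fraction of $E(y_j)$. Then a subsequence launches at some scale. The same holds for landing.*

*Proof.* Let each state fly until $z=1+d$ and $v\le0$, so that $h\ge1$. Pass to a subsequence on which the pitch converges and one of the following cases holds.

*Case 1: the velocities converge.* We construct impact plans with $g=1$ from the limiting state. Apply Lemma 2 repeatedly with $t=-t_0$ and $B=2$. Whenever $v$ is raised above 2, fly until the mass center descends through $z=1+d$, and then resume. Each such flight lasts more than one unit of time. The motion is thus defined for all time, has finitely many impacts in bounded time, and satisfies $z>h_1-d$.

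Because $z$ is bounded below, the total impulse $\Sigma$ tends to infinity. For the same reason, there are arbitrarily late impacts with $v^+\ge-1$.

We have $u=u(0)+t_0\Sigma$ and $|\omega|\le C(1+\Sigma)$. Also $z+v^2/2\le C+\Sigma^2/2$, since this quantity increases only at impacts with $0<v^+\le\Sigma$. Evaluate $U$ just after each of the late impacts above. Then $U\to\infty$, and the velocities on both sides of the impact are $O(U)$.

If such an impact has $v^+\ge\delta U$, then $J\ge\delta U-2$. If not, then $|v^+|\le\delta U$, and Lemma 3 supplies a further impact. Either way, we obtain impact plans $P_i$ and numbers $U_i\to\infty$ whose last impacts satisfy

$$
h\in[h_2,h_0],\qquad |V|\le CU_i,\qquad J\ge\delta U_i/2,\qquad v^+\ge\delta U_i .
$$

Along a subsequence, the last touchdowns, with velocities divided by $U_i$, converge to a proper touchdown with $v^+>0$.

For fixed $i$, the plan $P_i$ persists from $y_j$ at stiffness $k_j$, with error tending to zero as $j\to\infty$. Let $i(j)\to\infty$ sufficiently slowly, and take $\lambda_j=U_{i(j)}$.

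*Case 2: $E(y_j)\to\infty$.* Take $\lambda_j=\sqrt{E(y_j)}$. Along a subsequence the scaled velocities converge to some $(u,v,\omega)\ne0$ with $v\le0$. If $v=0$, then $U>0$, by the proviso when $d=0$.

If $v<0$, apply Lemma 2 repeatedly with $g=0$ and $B=0$, choosing the slope so that $|u|$ increases. If some impact gives $v^+>0$, persistence finishes the proof. Otherwise $v$ is nondecreasing and nonpositive, and it tends to zero because $z$ is bounded below. Then $|u|\to|u(0)|+t_0|v(0)|>0$.

In all remaining cases, a finite, possibly empty, impact plan reaches a state with $h>h_1$, $z\le1+d$ and $|v|<\delta U$. By persistence, the true states satisfy the hypotheses of Lemma 3 with $U$ comparable to $\lambda_j$. The resulting touchdowns have a subsequence with the required limit. ∎

### 2.5 High Hops

After a high hop, a very small change of slope can produce any landing pitch. Pitch thus becomes a control input.

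Let $\mathcal H=\{(u,w,\omega):w>0\}$. Given $y_j$ and a scale, define $\mathcal V\subset\mathcal H$ as follows. A point $(u,w,\omega)$ lies in $\mathcal V$ if, for every height in $(d,1+d)$ and every pitch, plans lead from $y_j$, for large $j$, to states with exactly that height and pitch and with scaled velocity tending to $(u,-w,\omega)$. A diagonal argument shows that $\mathcal V$ is closed in $\mathcal H$.

**Lemma 4 (Free pitch).** *If $y_j$ launch at the given scale, the outgoing velocity of the limiting impact lies in $\mathcal V$. The same holds in the reversed system.*

*Proof.* Vary the slope $t$ of that impact near its given value $t_*$, and denote the outgoing velocity by $(u(t),w(t),\omega(t))$. Execute the true stance and fly until descending through the desired height. The pitch on arrival, lifted to $\mathbb R$, is continuous in $t$ and equals

$$
\lambda_j^2\,\big(2w(t)\omega(t)+o(1)\big)
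$$

uniformly in $t$.

Suppose the analytic function $w\omega$ is not constant. On any neighborhood of $t_*$, this pitch then ranges over more than $2\pi$ for large $j$. The intermediate value theorem gives slopes $t_j\to t_*$ that produce the desired pitch.

It remains to show that, for the fixed incoming velocity $(u,v,\omega)$,

$$
w(t)\omega(t)=\big(v+J(t)\big)\left(\omega-\frac{q\times f}{I}\,J(t)\right)
$$

is not constant. The affine functions $n\cdot f$ and $q\times f$ of $t$ are linearly independent, since their determinant is $n\cdot q\ge1-d>0$.

If $\sigma=0$, then $J$ is a positive constant divided by $n\cdot f$. Since $\beta\ne0$, this denominator has a zero, where the product has a double pole.

If $\sigma\ne0$, then $A$ is a nonconstant Möbius function of $t$. A constant product would make $J$ an algebraic function of $t$. By (3), $e$ would be an algebraic function, contrary to Appendix A. The same argument applies to $1/e$. ∎

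An **ideal hop** takes $(u,w,\omega)\in\mathcal H$ to the result of applying (3) to $(u,-w,\omega)$. The pitch, $|\beta|\le\alpha$ and $|t|\le\mu$ are chosen freely, subject to $\dot r<0$, $n\cdot f>0$, $A>0$ and $w^+>0$.

By Lemma 4, $\mathcal V$ is invariant under proper ideal hops. By closedness it is invariant under all of them, including those with $\beta=0$.

We use two kinds. An **aligned hop** has $c=dn$, so $\sigma=0$ and $A=1$. With $s=\tan\beta$ and $e=e(\zeta)$,

$$
\begin{gathered}
J=\frac{(1+e)(w+su)}{1+st},\qquad u^+=u-tJ,\qquad w^+=J-w,\\
\omega^+=\omega+\frac{1+d}{I}\,(s-t)\,J\cos\beta .
\end{gathered}\tag{6}
$$

A **vertical hop** has $\beta=t=0$ and leaves $u$ unchanged. With $p=\sqrt I\,\omega$, $a=c_x/\sqrt I$ and $e_a=e(\zeta\sqrt{1+a^2})$, it reads

$$
J=\frac{(1+e_a)(w+ap)}{1+a^2},\qquad p^+=p-aJ,\qquad w^+=J-w .\tag{7}
$$

Write $S=\tan\alpha$. The first line of (6) also takes the form (7), with $e_a=e$, under the substitution

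$$
p=u\sqrt{S/\mu},\qquad s=a\sqrt{S/\mu},\qquad t=a\sqrt{\mu/S}.\tag{8}
$$

Both thresholds come from the following lemma, proved in Appendix B.

**Lemma 5 (Turning upward).** *Let $0<\gamma\le1$, let $e_a\in(0,1)$ be continuous on $[0,\gamma]$, and suppose $\gamma>(1-\sqrt{e_\gamma})/(1+\sqrt{e_\gamma})$. From any $p,w>0$, a bounded number of maps (7) with $a\in[0,\gamma]$ keep $w$ positive and reach $(0,w')$ with $w'\ge p/C$.*

For $p<0$ we use $a\in[-\gamma,0]$. The next lemma is also proved in Appendix B.

**Lemma 6 (Three passive hops).** *Starting from $(0,1,0)$, apply three aligned hops with $t_i=s_i$. Denote the results by $(u_i,w_i,0)$, and put $X=2\sum_{i=1}^3u_iw_i$. For $(s_1,s_2,s_3)$ in any small neighborhood of zero:*

1. *the values of $w_3$ attained with $u_3=0$ contain an open interval;*
2. *the Jacobian of $(s_1,s_2,s_3)\mapsto(u_3,w_3,X)$ is nonzero at some point with all $s_i\ne0$.*

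**Proposition 2 (Transitivity).** *Under (F) or (O), finitely many ideal hops take any point of $\mathcal H$ to any other.*

*Proof.* Ideal hops commute with positive scaling. Call $\{(0,w,0):w>0\}$ the axis. On the axis, at $s=t=0$, the derivative of $(u^+,\omega^+)$ in (6) with respect to $(s,t)$ is invertible. Hence one hop takes any direction near the axis onto the axis, and one hop takes the axis to any nearby direction.

The hop $s=t=0$ multiplies $w$ by $e$ and fixes $u$ and $\omega$. Therefore **every direction can be reached from the axis** by aligned hops.

*Assume (F).* We use aligned hops and first ignore $\omega$, which does not affect $(u,w)$. Lemma 5 and (8), with $\gamma=\min(\sqrt{\mu S},1)$, take every point to $u=0$.

From any point with $u>0$ we can reach the ray $w=Su$ without changing $u$. To do so, use $s=t=0$ until $ew\le Su$, and then use $t=0$ and $s=(Su-ew)/((1+e)u)$. From this ray, a hop with $s=0$ and small $t$ multiplies $u$ by $1-t(1+e)S$, which is any factor near 1.

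All points of the ray can thus be reached from each other. Since every direction leads to every other, the $(u,w)$ system is transitive.

Now consider the changes of $\omega$ along loops from $(u,w)=(0,1)$ to itself. They are closed under addition and, by reflection, under negation. Take loops containing the two hops

$$
(1,1)\to(1,w_1)\to(1,e^2)
$$

with $t=0$ and $w_1$ near $e$. These have $s_1=(w_1-e)/(1+e)$ and $s_2=-es_1$. By (6), the derivative of the spin change at $w_1=e$ is $(1+d)(1-e^2)/I\ne0$. The spin changes therefore form a subgroup of $\mathbb R$ with interior, which must be $\mathbb R$. This proves transitivity.

*Assume (O).* From any point, make $u\ne0$ by an aligned hop with $s=0$. Then repeat an aligned hop with $t=0$ and a fixed $s$ satisfying $su>0$. The value of $u$ is constant, $w^+=ew+(1+e)su$ stays bounded, and $|\omega|\to\infty$.

Apply Lemma 5 to vertical hops, with $\gamma=\min(d/\sqrt I,1)$. We reach $(u,w,0)$ with $w$ as large as we please. One more hop reaches the axis. Thus every point leads to arbitrarily high points of the axis.

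The set $\{\log w:(0,1,0)\text{ leads to }(0,w,0)\}$ is closed under addition. It contains positive numbers, the negative number $\log e$, and an interval by Lemma 6. It is therefore $\mathbb R$. Since the axis leads to every direction, transitivity follows. ∎

Ideal hops of the reversed system are the inverses of ideal hops, conjugated by $(u,w,\omega)\mapsto(-u,w,-\omega)$. They are transitive too. Hence $\mathcal V=\mathcal H$ for every launching sequence, in either direction of time.

### 2.6 Exact Connection

**Proposition 3 (Connection).** *Assume (F) or (O). If $y_j$ launch and $y_j'$ land at the same scale, then for large $j$ a regular plan leads from $y_j$ to a horizontal translate of $y_j'$.*

*Proof.* Fix a reference sequence of five aligned hops, numbered 0 to 4, with zero spin and small $t_i=s_i\ne0$. Hop 0 has outgoing velocity $(0,1,0)$. Hops 1 to 3 are those of Lemma 6(2).

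Since $\mathcal V=\mathcal H$, plans lead from $y_j$ to states $\bar y_j$ that converge, modulo translation and in scaled velocity, to the touchdown of hop 0. Likewise, there are states $\bar y_j'$ converging to the liftoff of hop 4 from which plans lead to $y_j'$. It suffices to join $\bar y_j$ regularly to a translate of $\bar y_j'$.

The eight unknowns are $t_0,\dots,t_4$ and $s_1,s_2,s_3$. Work in scaled velocities and proceed as follows.

- Apply the stance map with slope $t_0$ to $\bar y$.
- For $i=1,2,3$, fly until descending through the height of the aligned configuration with $\tan\beta=s_i$. Provisionally assign the pitch of that configuration, and apply the stance map with slope $t_i$.
- Apply the inverse stance map with slope $t_4$ to $\bar y'$. Fly from the liftoff of hop 3 until descending through the height of the resulting touchdown.

Let $(u_i,w_i,\omega_i)$ be the liftoff velocity of hop $i$. Let $\Delta z_i$ and $\Delta\phi_i$ be the changes required of the following flight. That flight has scaled duration $D_i/g$, where

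$$
D_i=w_i+\sqrt{w_i^2-2g\,\Delta z_i}.
$$

The construction is a true motion, with total horizontal displacement $X_*/g$, when the following eight equations hold.

1. The pitches match: $\omega_iD_i=g\,\Delta\phi_i$ for $i=0,\dots,3$.
2. The three velocity components match at the touchdown of hop 4.
3. The displacement matches: $\sum_{i=0}^3u_iD_i+g\cdot(\text{displacement in stance})=X_*$.

By Lemma 1, these equations are smooth in the unknowns and in $(\bar y,\bar y',X_*,\epsilon,g)$, down to $\epsilon=g=0$. The reference sequence solves them there, with $X_*$ equal to its value of $X$.

At $\epsilon=g=0$ and the reference endpoints, consider the four pitch equations and the spin equation in item 2. By (6), their Jacobian in $(t_0,\dots,t_4)$ is triangular with nonzero diagonal, and their local solution is $t_i=s_i$. After this elimination, the other three equations prescribe $(u_3,w_3,X)$. Their Jacobian is nonzero by Lemma 6.

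The implicit function theorem now gives solutions for all large $j$. They depend smoothly on $\bar y$, $\bar y'$ and $X_*$, so the resulting plan is regular. ∎

## 3 Limits of Hip Actuation

The results of this section hold for arbitrary hip torques, not only those of the form (2).

### 3.1 Necessity of the Thresholds

**Theorem 2 (Sharpness).** *Fix $I$ and $\zeta$, and consider either of the following regimes.*

- *(a) $\mu$ and $\alpha$ are fixed with $\sqrt{\mu\tan\alpha}<\Gamma(\zeta)$, and $d\ge0$ is sufficiently small.*
- *(b) $d<1/2$ is fixed with $d/\sqrt I<\Gamma(\zeta\sqrt{1+d^2/I})$, and $\mu,\alpha$ are sufficiently small.*

*There are $\eta,W>0$ such that the following holds for all $k$ and all $w\ge W$. Every admissible motion with $E\le\eta k$ from an airborne state to $Z(w)$ starts with $z+v^2/2\ge1+d+w^2/2$. In particular, no such motion leads from $Z(W)$ to $Z(2W)$, and the conclusion of Theorem 1 fails.*

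*Proof.* We exhibit a cone of velocities that is invariant backward in time. Define

$$
\begin{array}{llll}
\text{(a)} & \Lambda=\sqrt{S/\mu}\,|u|+\delta|\omega|, & \gamma=\sqrt{\mu S}, & A_0=1,\\[2pt]
\text{(b)} & \Lambda=|u|+\sqrt I\,|\omega|, & \gamma=|c_x|/\sqrt I, & A_0=1+\gamma^2,
\end{array}
$$

where $c_x$ is evaluated at liftoff. In (a), we choose $\delta>0$ small and then $d,\eta,1/W$ smaller. In (b), we choose $\mu,\alpha,\eta,1/W$ small. The symbol $o(1)$ denotes quantities made uniformly small by these choices.

Put $e_0=e(\zeta\sqrt{A_0})$. In both regimes $\gamma<\Gamma(\zeta\sqrt{A_0})$, uniformly over configurations. In (b) this uses the monotonicity in Appendix A. By (11), there is a fixed $\nu>0$ with

$$
\frac{(1+1/e_0)(1-\gamma)^2}{1+\gamma^2}\ge2+2\nu .\tag{9}
$$

The formula for $\dot r$ gives, at liftoff,

$$
|\dot r-v\cos\beta|\le(\gamma\cos\beta+o(1))\,\Lambda .\tag{10}
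$$

Consider a stance whose liftoff has $v=w\ge W$ and $\Lambda\le w$. By (10), its leg velocity satisfies $\dot r^+\ge(1-\gamma)w\cos\beta-o(w)$.

*The stance is short.* Since $\mu S<1$, the contact constraints give $|F|\le CF_s$. Differentiating $\dot r$ using (1) yields

$$
\ddot r=F_s+\frac{\sigma\,(q\times F)}{I}+O(1+|V|^2)=(A_0+o(1))F_s+O(1+|V|^2),
$$

as long as the configuration is near its liftoff value.

Rescale as in Lemma 1 with $\lambda=w$, so that $\epsilon\le\sqrt{2\eta}$. On a bounded interval of stretched time before liftoff, Grönwall's inequality bounds $\xi$ and the scaled velocity. The configuration therefore changes by $o(1)$, and

$$
\xi''=-A_0(\xi+2\zeta\xi')+o(1).
$$

Followed backward from liftoff, the unperturbed solution stays positive until it crosses $\xi=0$ transversally, with its speed multiplied by $1/e_0$. In the true stance, $\xi$ vanishes at touchdown and is positive afterward, because $\xi+2\zeta\xi'>0$. Touchdown must therefore occur within $o(1)$ of that crossing. In unscaled terms,

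$$
\dot r^+-\dot r^-=(1+1/e_0)\,\dot r^++o(w).
$$

*The cone is preserved.* The friction cone is convex, so the total ground impulse is $J(-t,1)$ for some $|t|\le\mu$. Integrating $\ddot r$ gives

$$
\dot r^+-\dot r^-=A_0(1+t\tan\beta)\,J\cos\beta+o(w).
$$

Since $1-\mu S\le A_0(1+t\tan\beta)\le1+\gamma^2+o(1)$, we obtain

$$
\frac{(1+1/e_0)(1-\gamma)}{1+\gamma^2}\,w-o(w)\le J\le Cw,
$$

with $C$ independent of $\delta$.

The downward speed at touchdown is $w^-=J-w+o(w)$. By (1), $\Lambda^-\le\Lambda+\gamma J+o(w)$. Inequality (9) now gives

$$
w^--\Lambda^-\ge(1-\gamma)J-2w-o(w)\ge\nu w,\qquad w^-\ge(1+\nu)w .
$$

*Induction.* The preceding flight conserves $\Lambda$ and $z+v^2/2$. Contact occurs only at heights in $(0,2)$. For large $W$, this flight therefore has a larger value of $z+v^2/2$ than the flight after the stance.

If the preceding flight began at a liftoff, then there $|v|\ge w^--2\ge\max(\Lambda,W)$. Liftoff requires $\dot r>0$, so (10) forces $v>0$. That liftoff thus satisfies the same hypotheses.

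The last liftoff before $Z(w)$, if there is one, has $\Lambda=0$ and $v\ge w$. Backward induction completes the proof. ∎

### 3.2 Necessity of an Energy Bound

**Proposition 4.** *If $\mu\tan\alpha<1$, there is $C$ such that, for $k\ge1$ and $w\ge C\sqrt k$, no admissible motion from $Z(w)$ reaches a state with $v>0$.*

*Proof.* The robot passes $z=1+d$ with $V_0=(0,-w,0)$. While $|V-V_0|\le w/2$, it can remain above $z=d$ for a time of at most $2/w$. In that period $|F|\le C'F_s$, so $|\dot V|\le C''(k+\sqrt k\,w)$. The velocity changes by at most $2C''(k/w+\sqrt k)$, which is less than $w/2$ for large $C$. The fall is never arrested. ∎

## 4 Discussion

### 4.1 Two Roles of the Mass Center Offset

In the gait of Rozen-Levy et al. (2026), the offset is the means of adding energy. Proposition 1 shows that a stiff-legged robot can gain energy without any offset, on ground with any positive friction. The thresholds govern a different task, that of turning the velocity upward before the damper absorbs it. Friction does this by converting forward speed into height, and the offset does it by converting spin.

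### 4.2 Design Numbers

The reported Jerboa parameters, with the tail mass added to the body, give $\zeta\approx0.17$ and $e\approx0.62$. Condition (F) is then approximately $\mu\tan\alpha>0.0143$. The two sides of (O) are about $0.47$ and $0.13$, so (O) holds.

Under (O), $\mu$ and $\alpha$ may be taken arbitrarily small. By (2), $|\tau|/r\le F_s\tan(\alpha+\arctan\mu)$. The hip force can therefore be limited to any prescribed positive fraction of the leg force, at the price of a smaller $\eta_0$.

### 4.3 Limitations

We have not estimated $\eta_0$, so Theorem 1 does not certify the Jerboa at its actual stiffness. The plans may involve many hops, somersaults and rapid leg swings, and they are not offered as practical maneuvers. One period in Corollary 1 may contain many hops. We leave undecided the cases of equality, and the region where (F) and (O) both fail but neither resource is small.

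## 5 Conclusion

With a sufficiently stiff massless leg, and with friction or offset above an explicit threshold, one hip motor gives a planar monoped exact control of its airborne state up to a fixed fraction of the spring's capacity. Each threshold is sharp when the other resource is small. Natural next steps are to find the exact boundary when the two resources cooperate, and to find short plans that respect leg inertia and motor limits.

## Appendix A: The Restitution Function

Let $\xi''+2\zeta\xi'+\xi=0$, with $\xi(0)=0$ and $\xi'(0)=1$. For $\zeta=\cos\psi<1$, the derivatives of $\xi$ are

$$
\xi^{(i)}(T)=(-1)^i\exp(-\zeta T)\,\frac{\sin(T\sin\psi-i\psi)}{\sin\psi}.
$$

The force $-\xi''$ has a simple first zero at $T=2\psi/\sin\psi$. The exit speed is

$$
e(\zeta)=\exp(-2L),\qquad L=\psi\cot\psi .
$$

For $\zeta=\cosh\chi>1$ the same calculation gives $L=\chi\coth\chi$, and $L=1$ at $\zeta=1$. Thus $e$ is analytic on $(0,\infty)$, with values in $(0,1)$. We use three further facts.

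*Threshold.* The quadratic $2\gamma(1+e)-(1-e)(1+\gamma^2)$ in $\gamma$ has roots $\Gamma$ and $1/\Gamma$. Hence, for $0\le\gamma\le1$,

$$
2\gamma(1+e)-(1-e)(1+\gamma^2)\ \text{ has the sign of }\ \gamma-\Gamma .\tag{11}
$$

*Monotonicity.* We have $\Gamma=\tanh(L/2)$. As $\zeta$ grows, $L$ increases while $L/\zeta$ decreases, so $\Gamma(\zeta)/\zeta$ decreases. Consequently $\Gamma(\zeta\sqrt{1+\gamma^2})/\gamma$ decreases in $\gamma>0$.

*The function $e$ is not algebraic on any interval.* Suppose a polynomial $P$ satisfies $P(\zeta,e(\zeta))=0$ on an interval. By analytic continuation, $P(\cos\psi,\exp(-2\psi\cot\psi))=0$ on $\mathbb C\setminus\pi\mathbb Z$. Replace $\psi\in(0,\pi/2)$ by $\psi+2\pi j$ for $j\in\mathbb Z$. This gives infinitely many roots of $P(\cos\psi,\cdot)$, so $P=0$.

## Appendix B: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* The map (7) is

$$
(1+a^2)\,p^+=(1-e_aa^2)\,p-(1+e_a)\,a\,w,
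$$
$$
(1+a^2)\,w^+=(1+e_a)\,a\,p+(e_a-a^2)\,w .
$$

It has determinant $e_a$, and inverting it gives

$$
(1-e_aa^2)\,w^+=e_a(1+a^2)\,w+(1+e_a)\,a\,p^+ .\tag{12}
$$

Hence $p^+\ge0$ implies $w^+>0$.

If $a=\gamma$ would give $p^+\le0$, then some $a\in(0,\gamma]$ gives $p^+=0$, and we stop. Otherwise use $a=\gamma$. By (12), the new ratio $\rho^+=p^+/w^+$ is at most $1/\gamma$. With $\rho=p/w$,

$$
\rho-\rho^+=\frac{(1+e_\gamma)\gamma(1+\rho^2)-(1-e_\gamma)(1+\gamma^2)\rho}{(1+e_\gamma)\gamma\rho+e_\gamma-\gamma^2}.
$$

By (11), the numerator is at least a positive constant times $1+\rho^2$. The denominator lies in $(0,2(1+\rho)]$. The ratio therefore drops by at least a fixed amount at each step, and the process stops after a bounded number of steps. The maps have uniformly bounded inverses, so the final value satisfies $w'\ge p/C$. ∎

*Proof of Lemma 6.* For $t=s$, the impulse is parallel to $n$, and $\dot r^+=-e\dot r$. Therefore

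$$
(u^+-u)(u^++eu)+(w^++w)(w^+-ew)=0 .
$$

At $s=0$ we have $\partial u^+/\partial s=-(1+e)w\neq0$. So $(u_1,u_2,u_3)$ are analytic coordinates near $s_1=s_2=s_3=0$. On $u_3=0$, three applications of the identity give

$$
w_3=e^3+\frac{1-e}{1+e}\left(eu_1^2+u_1u_2+\frac{u_2^2}{e}\right)+O(|u|^3),
$$
$$
X=2eu_1+2e^2u_2+O(|u|^3).
$$

Thus $w_3$ is not constant on $u_3=0$, which proves the first claim.

The linear part of $\partial(w_3,X)/\partial(u_1,u_2)$ is a nonzero multiple of $(2e^2-1)u_1+(e-2/e)u_2$, which does not vanish identically. The analytic Jacobian in the second claim is therefore nonzero on a dense open set near the origin. That set contains points with all $s_i\ne0$. ∎
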